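# Smooth Convex Bodies as Images of Convex Quadratic Constraint Sets in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which convex bodies in $\mathbb{R}^d$, $d\ge2$, are affine images of sets defined by finitely many convex quadratic inequalities in a Hilbert space. We prove that a body with $C^\infty$ boundary is the image of a finite intersection of ellipsoids if and only if its boundary is real analytic and positively curved. Legendre forms and finite-rank operators give no further smooth positively curved bodies, but arbitrary positive semidefinite operators can. Finite-rank operators alone give much less. A positively curved body bounded by a component of a nonsingular irreducible real algebraic hypersurface arises from them if and only if it contains all the other components. In particular, the oval of $y^2=x-x^3$ has a convex quadratic representation in $\ell^2$ and none in finite dimension.

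## 1. Introduction

Representing a convex set as the image of a simple constraint set is a basic problem in optimization, because it determines what a class of programs can model. In finite dimension it has been studied by A. Ben-Tal and A. Nemirovski [1], J. Gouveia et al. [8], J. W. Helton and J. Nie [10] and C. Scheiderer [15, 16], among others. For smooth bodies, the strongest result known to us is in [16], which sharpens [10]: a compact convex semialgebraic set with Nash-smooth, positively curved boundary is the image of a set defined by finitely many second-order cone constraints. In Hilbert spaces, joint ranges of pairs of quadratic functions are studied in [4].

V. V. Dong and N. N. Tam [5] consider programs with finitely many convex quadratic constraints in a Hilbert space. They prove that a finite infimum is attained if the convex objective has a Legendre form, or if all the operators have finite rank. Both hypotheses are automatic in finite dimension. This suggests a question that we have not seen asked. If the operators of the constraints belong to these two classes, which subsets of $\mathbb{R}^d$ can the constraints describe? In particular, does infinite dimension help to describe a set that is already algebraic?

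We answer this question for smooth positively curved bodies. With Legendre forms, one obtains exactly those with real analytic boundary, and ellipsoids are enough (Theorem 3.5). The representation is exact and uses finitely many constraints. Compared with [16], semialgebraicity is no longer required and the constraints are of a more special kind, but the space may be infinite-dimensional. This last feature is unavoidable even for algebraic bodies. For positively curved bodies bounded by a component of a nonsingular irreducible hypersurface, Theorem 3.10 says exactly when finite rank suffices. For arbitrary operators, the support function must still be analytic on a dense open set (Theorem 3.8).

The use of sums of squares to represent curved bodies goes back to Helton and Nie [10]. Our infinite-dimensional construction uses Fantappiè transforms, which are averages of reciprocals of affine functions. One-variable averages of this kind are used for approximate semidefinite representations in [7]. Counting real points modulo two, as in Lemma 3.9, is a classical device (see [2]).

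Section 2 contains definitions and the results that we quote. The theorems are proved in Section 3, and Section 4 closes with an open question.

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space. A *quadratic function* on $\mathcal H$ has the form $\frac12\langle x,Tx\rangle+\langle c,x\rangle+\alpha$, where $T$ is bounded and self-adjoint.

**Definition 2.1.** (See [5, 11]) An operator $T$, or a quadratic function with operator $T$, is *elliptic* if $\langle x,Tx\rangle\ge\kappa\|x\|^2$ for some $\kappa>0$ and all $x$. A positive semidefinite $T$ is *Legendre* if $x^k\rightharpoonup x$ and $\langle x^k,Tx^k\rangle\to\langle x,Tx\rangle$ together imply $x^k\to x$.

Elliptic operators are Legendre. A Legendre operator has finite-dimensional kernel and is elliptic on the orthogonal complement of that kernel. Otherwise the spectral theorem would give an orthonormal sequence with $\langle e^k,Te^k\rangle\to0$.

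We consider constraint sets

$$F=\Big\{x\in\mathcal H \;\Big|\; g_i(x):=\tfrac12\langle x,T_ix\rangle+\langle c_i,x\rangle+\alpha_i\le0,\ i=1,\dots,m\Big\},\tag{C}$$

where every $T_i$ is positive semidefinite.

**Definition 2.2.** A set $C\subset\mathbb R^d$ is a *shadow* if $C=\pi(F)$ for a set $F$ of the form (C) and a continuous affine map $\pi:\mathcal H\to\mathbb R^d$. It is an *ellipsoidal shadow* if all $T_i$ can be taken elliptic, and a *finite-rank shadow* if all $T_i$ can be taken of finite rank.

We write $\pi_0$ for the linear part of $\pi$. Throughout, $d\ge2$ and $S$ is the unit sphere of $\mathbb R^d$. A *body* is a compact convex set with nonempty interior. It is *smooth* if its boundary is a $C^\infty$ hypersurface. A smooth body is *positively curved* if its second fundamental form is everywhere positive definite.

When we differentiate a function $h$ given on $S$, we first extend it to be positively homogeneous of degree one. Call a smooth $h$ *admissible* if $\nabla^2h(u)$ is positive definite on $u^\perp$ for every $u\in S$. This condition is open in $C^2(S)$. It makes $h-2c|\cdot|$ convex for some $c>0$, and the gradient inequality for that function gives

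$$h(u)-\langle u,\nabla h(v)\rangle\ge c|u-v|^2\qquad(u,v\in S).\tag{2.1}$$

The support function $h$ of a smooth positively curved body $C$ is admissible, and $\nabla h:S\to\partial C$ is the inverse of the Gauss map [18, Section 2.5]. In particular, $h$ is real analytic when $\partial C$ is.

A set or function is *definable* (globally subanalytic) if it is described by a first-order formula involving polynomials and restrictions of real analytic functions to compact boxes in their domains.

**Proposition 2.3.** (See [6, 20]) *A definable function on an open set is analytic on a dense open subset. It is analytic near every point near which it is $C^\infty$.*

**Proposition 2.4.** (See [17] for the case without zeros, and [14], [13, Theorem 9.5.3]) *Let $p$ be a polynomial with compact real zero set $V$. Let $f$ be a polynomial that is nonnegative on $V$ and has finitely many zeros there. Suppose that at each of these zeros $\nabla p\neq0$ and the Hessian of $f|_V$ is positive definite. Then $f$ agrees on $V$ with a sum of squares of polynomials.*

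**Proposition 2.5.** (See [19] for (a), and the Funk–Hecke and Rodrigues formulas in [9] for (b))

(a) *If $h=\sum_kY_k$ is the expansion of a real analytic function on $S$ in spherical harmonics, then $\|Y_k\|_\infty=O(\theta^k)$ for some $\theta\in(0,1)$. The series converges with all derivatives.*

(b) *If $Y$ is a spherical harmonic of degree $k$ and $0<r<1$, then*

$$\int_S\frac{Y(\omega)\,d\omega}{1-r\langle u,\omega\rangle}=\gamma_k(r)Y(u)\qquad(u\in S),$$

*where, for a constant $\kappa_d>0$,*

$$\gamma_k(r)=\frac{\kappa_d\,k!}{\Gamma(k+\frac{d-1}2)}\Big(\frac r2\Big)^k\int_{-1}^1\frac{(1-s^2)^{k+\frac{d-3}2}}{(1-rs)^{k+1}}\,ds.\tag{2.2}$$

## 3. Representation of convex bodies

We first seek one ellipsoid for each normal direction, with all their equations lying in a finite-dimensional space.

**Definition 3.1.** A *contact system* for a map $t:S\to\mathbb R^d$ consists of a Hilbert space $\mathcal H$, a continuous affine map $\pi:\mathcal H\to\mathbb R^d$, points $X_u\in\mathcal H$ for $u\in S$, a finite-dimensional space $\mathcal G$ of quadratic functions, and a continuous map $u\mapsto G_u\in\mathcal G$, such that

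(i) $\pi(X_u)=t(u)$ for all $u$;

(ii) every $G\in\mathcal G$ vanishes at every $X_v$;

(iii) $G_u$ is elliptic and $X_u$ minimizes $G_u-\langle u,\pi(\cdot)\rangle$.

**Lemma 3.2.** (a) *If $t_1$ and $t_2$ have contact systems in $\mathcal H_1$ and $\mathcal H_2$, then $t_1+t_2$ has one in $\mathcal H_1\oplus\mathcal H_2$.*

(b) *Let $h$ be the support function of a smooth positively curved body $C$. If $\nabla h$ has a contact system in $\mathcal H$, then $C$ is the image of a finite intersection of ellipsoids in $\mathcal H$.*

*Proof.* (a) Take $\pi(x_1,x_2)=\pi_1(x_1)+\pi_2(x_2)$, $X_u=(X^1_u,X^2_u)$ and $G_u(x_1,x_2)=G^1_u(x_1)+G^2_u(x_2)$. Let $\mathcal G$ be the span of the $G_u$.

(b) The elliptic elements form an open subset of $\mathcal G$ that contains the compact set $\{G_u\}$. Cover this compact set by finitely many simplices of elliptic elements. Let $g_1,\dots,g_m$ be all their vertices, and define $F$ by (C).

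By (ii), every $X_u$ lies in $F$. Thus the convex set $\pi(F)$ contains $\nabla h(S)=\partial C$, and hence contains $C$. Conversely, let $x\in F$. Each $G_u$ is a convex combination of the $g_i$, so $G_u(x)\le0$. By (iii),

$$\langle u,\pi(x)\rangle\le\langle u,\pi(X_u)\rangle+G_u(x)\le h(u)\qquad(u\in S).$$

Therefore $\pi(x)\in C$. $\square$

The next lemma produces finite-dimensional contact systems from algebraic data.

**Lemma 3.3.** *Let $p$ be a polynomial on $\mathbb R^d$ with compact real zero set $V$, and let $\tau:\mathbb R^d\to\mathbb R^d$ be a polynomial map. Let $u\mapsto y_u$ be a continuous map from $S$ to $V$ with $\nabla p(y_u)\ne0$. Suppose that, for some $c>0$,*

$$s_u(y):=\langle u,\tau(y_u)-\tau(y)\rangle\ge c|y-y_u|^2\qquad(u\in S,\ y\in V).\tag{3.1}$$

*Then $u\mapsto\tau(y_u)$ has a contact system in a finite-dimensional space.*

*Proof.* For large $R$, Proposition 2.4 gives polynomials $q_j$ with $R^2-|y|^2=\sum_{j=1}^lq_j(y)^2$ on $V$. Put $z(y)=(y,q_1(y),\dots,q_l(y))$ and $z_u=z(y_u)$. Then

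$$\frac{1+|z|^2}{1+R^2}=1\quad\text{on }V.\tag{3.2}$$

We consider only integers $N\ge1$ that are at least the degrees of $p$, $\tau$ and all $q_j$. Let $\mathcal A_N$ be the space of functions on $V$ that are polynomials of degree at most $N$ in $z$. Let $\mathcal A_N(u)$ be the subspace of those vanishing at $y_u$. It is spanned by the products $(z-z_u)_i\,z^\beta$ with $|\beta|\le N-1$. Call $u$ *$N$-good* if $s_u$ is the sum of the squares of a spanning family of $\mathcal A_N(u)$.

*Step 1: each $u$ is $N$-good for some $N$, and remains so as $N$ increases.* The map $z$ is Lipschitz on $V$. By (3.1), Proposition 2.4 therefore applies to $s_u-\varepsilon|z-z_u|^2$ for small $\varepsilon>0$. This function is thus a sum of squares of elements of some $\mathcal A_N$, and these elements vanish at $y_u$. Multiply the remaining term $\varepsilon|z-z_u|^2$ by the $(N-1)$st power of (3.2). The result is a combination, with positive coefficients, of the squares of all the spanning products above. So $u$ is $N$-good. Multiplying by (3.2) also shows that an $N$-good point is $(N+1)$-good.

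*Step 2: reformulation.* Fix $N$. Let $X:V\to\mathbb R^L$ be a map whose components, together with $1$, form a basis of $\mathcal A_N$. Put $X_u=X(y_u)$. Then $\tau=\pi\circ X$ on $V$ for an affine map $\pi$. Let $\mathcal G$ be the space of quadratic functions vanishing on $X(V)$, and put $\Lambda_uG=\nabla G(X_u)$ for $G\in\mathcal G$.

The components of $X-X_u$ form a basis of $\mathcal A_N(u)$. Hence $u$ is $N$-good exactly when $s_u=Q(X-X_u)$ for a positive definite quadratic form $Q$. Setting

$$G(x)=\langle\pi_0^*u,x-X_u\rangle+Q(x-X_u),$$

we see that this is equivalent to the existence of an elliptic $G\in\mathcal G$ with $\Lambda_uG=\pi_0^*u$.

*Step 3: the range of $\Lambda_u$ is the normal space of $X(V)$ at $X_u$.* Since $y$ is an affine function of $X(y)$, the set $X(V)$ is a manifold of dimension $d-1$ near $X_u$. The range clearly lies in its normal space.

Conversely, let $w$ be a normal vector. Write $\langle w,X-X_u\rangle=A(z)$ with $\deg A\le N$. Then $A(z_u)=0$, and $\nabla A(z_u)$ is normal to $z(V)$. The normal space of $z(V)$ at $z_u$ is spanned by the gradients of $p(z_1,\dots,z_d)$ and of $z_{d+j}-q_j(z_1,\dots,z_d)$. After subtracting a linear combination of these polynomials, we may assume that $\nabla A(z_u)=0$.

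Now $A$ is a combination of monomials $(z-z_u)^\beta$ with $2\le|\beta|\le N$. Each is a product of two elements of $\mathcal A_N(u)$. Thus $\langle w,X-X_u\rangle=Q'(X-X_u)$ for some quadratic form $Q'$. The function $\langle w,x-X_u\rangle-Q'(x-X_u)$ lies in $\mathcal G$ and has gradient $w$ at $X_u$.

*Step 4: a continuous choice.* By Step 3, $\Lambda_u$ has constant rank, so its pseudoinverse $\Lambda_u^+$ is continuous in $u$. Its range contains $\pi_0^*u$, because $s_u$ is minimal on $V$ at $y_u$. Let $u_0$ be $N$-good, with $G$ as in Step 2. Then

$$G+\Lambda_u^+(\pi_0^*u-\Lambda_uG)$$

depends continuously on $u$, is mapped to $\pi_0^*u$ by $\Lambda_u$, and is elliptic for $u$ near $u_0$. So the set of $N$-good points is open.

By Step 1 and compactness, there is an $N$ for which all points of $S$ are $N$-good. A partition of unity combines the local choices into a continuous elliptic family $G_u\in\mathcal G$ with $\nabla G_u(X_u)=\pi_0^*u$. This is a contact system. $\square$

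Infinite dimension enters through the following lemma, which represents the whole tail of an analytic expansion.

**Lemma 3.4.** *Let $h=\sum_kY_k$ be real analytic on $S$, and let $\varepsilon>0$. For all sufficiently large $n$, the gradient of*

$$\tilde h=\varepsilon+\sum_{k>n}Y_k$$

*has a contact system in a separable Hilbert space.*

*Proof.* *Step 1: asymptotics of $\gamma_k$.* Taking $k$th roots in (2.2) gives

$$\lim_{k\to\infty}\gamma_k(r)^{1/k}=\frac r2\max_{|s|\le1}\frac{1-s^2}{1-rs}=\frac r{1+\sqrt{1-r^2}}=:\vartheta(r).\tag{3.3}$$

By (2.2), $\gamma_k$ is positive and has nonnegative Taylor coefficients. So the functions $x\mapsto k^{-1}\log\gamma_k(e^x)$ are convex on $(-\infty,0)$. They converge pointwise to a differentiable function, and hence their derivatives converge. With $\mu_k(r)=r\gamma_k'(r)/\gamma_k(r)$, this gives

$$\lim_{k\to\infty}\frac{\mu_k(r)}k=\frac{r\vartheta'(r)}{\vartheta(r)}=\frac1{\sqrt{1-r^2}}.\tag{3.4}$$

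Take $\theta$ from Proposition 2.5(a), and fix $r_1<r_2<1$ with $\vartheta(r_1)>\theta$. For large $k$, the system

$$a_{1k}\gamma_k(r_1)+a_{2k}\gamma_k(r_2)=1,\qquad a_{1k}r_1\gamma_k'(r_1)+a_{2k}r_2\gamma_k'(r_2)=1\tag{3.5}$$

has the solution given by

$$a_{1k}\gamma_k(r_1)=\frac{\mu_k(r_2)-1}{\mu_k(r_2)-\mu_k(r_1)},\qquad a_{2k}\gamma_k(r_2)=\frac{1-\mu_k(r_1)}{\mu_k(r_2)-\mu_k(r_1)}.$$

Both quotients are bounded, by (3.4). It follows from (3.3) that $\sum_k|a_{jk}|\,\|Y_k\|_\infty<\infty$ for $j=1,2$.

*Step 2: a positive measure.* Put

$$A=\gamma_0(r_1)+\gamma_0(r_2),\qquad B=r_1\gamma_0'(r_1)+r_2\gamma_0'(r_2)>0,\qquad\delta=\varepsilon/B.$$

For large $n$, the continuous functions $w_j=\delta+\sum_{k>n}a_{jk}Y_k$ are at least $\delta/2$ on $S$. Define a positive measure $\nu$ on $r_1S\cup r_2S$, and a function $\Phi$ on the ball $|z|<1/r_2$, by

$$\int f\,d\nu=\sum_{j=1}^2\int_Sf(r_j\omega)w_j(\omega)\,d\omega,\qquad\Phi(z)=\int\frac{d\nu(\sigma)}{1-\langle z,\sigma\rangle}.$$

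The series for $w_j$ converge uniformly, so they can be integrated termwise against the kernel and its derivatives. Proposition 2.5(b) and (3.5) give, for $u\in S$,

$$\Phi(u)=\delta A+\sum_{k>n}Y_k(u),\qquad\langle u,\nabla\Phi(u)\rangle=\varepsilon+\sum_{k>n}Y_k(u).$$

Thus $\Phi$ and $\tilde h$ have the same tangential and radial derivatives on $S$, and

$$\nabla\Phi(u)=\nabla\tilde h(u),\qquad\langle u,\nabla\Phi(u)\rangle-\Phi(u)=\varepsilon-\delta A.\tag{3.6}$$

*Step 3: the map $\pi$.* Let $\mathcal H=L^2(\nu)$ and $X_u(\sigma)=(1-\langle u,\sigma\rangle)^{-1}$. Let $P_k$ be the homogeneous harmonic polynomial equal to $Y_k$ on $S$. The gradient of the degree-one extension of $Y_k$ at $u\in S$ is $\nabla P_k(u)+(1-k)Y_k(u)u$. Each component of this vector is a sum of harmonics of degrees $k-1$ and $k+1$, with $L^2$ norm $O(k\theta^k)$.

Hence the $i$th component of $\nabla\tilde h$ has a harmonic expansion $\sum_kZ_{ik}$ with $\|Z_{ik}\|_{L^2}=O((k+1)\theta^k)$. By (3.3), $\beta_i=\sum_kZ_{ik}/\gamma_k(r_1)$ belongs to $L^2(S)$. Define

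$$\pi(x)_i=\int_S\beta_i(\omega)\,x(r_1\omega)\,d\omega .$$

This linear map is bounded on $\mathcal H$ because $w_1\ge\delta/2$. Proposition 2.5(b) gives $\pi(X_u)=\nabla\tilde h(u)$.

*Step 4: the quadratic functions.* Put

$$G_u(x)=\int\big[(1-\langle u,\sigma\rangle)x(\sigma)^2-2x(\sigma)\big]\,d\nu(\sigma)+\langle u,\pi(x)\rangle-(\varepsilon-\delta A).$$

These functions depend affinely on $u$, so their span $\mathcal G$ has dimension at most $d+1$. They are elliptic, since $1-\langle u,\sigma\rangle\ge1-r_2$. Pointwise minimization of the integrand shows that $X_u$ minimizes $G_u-\langle u,\pi(\cdot)\rangle$.

Finally, $\int\sigma X_v^2\,d\nu=\nabla\Phi(v)$ and $X_v^2-X_v=\langle v,\sigma\rangle X_v^2$. By (3.6), for all $u,v\in S$,

$$G_u(X_v)=\big[\langle v,\nabla\Phi(v)\rangle-\Phi(v)-(\varepsilon-\delta A)\big]+\langle u,\nabla\tilde h(v)-\nabla\Phi(v)\rangle=0.\qquad\square$$

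We can now prove the main result.

**Theorem 3.5** (Legendre case). *For a smooth body $C\subset\mathbb R^d$, the following are equivalent:*

(i) *$C$ is an ellipsoidal shadow;*

(ii) *$C$ is positively curved and is the shadow of a set* (C) *in which each $T_i$ is Legendre or of finite rank;*

(iii) *$C$ is positively curved and $\partial C$ is real analytic.*

*In* (i), *the space can be taken separable.*

*Proof.* (i)⇒(ii). Only the curvature needs proof. By ellipticity, $F$ is bounded, and $g_i(\frac{x+x'}2)\le-\kappa\|x-x'\|^2$ for $x,x'\in F$ and some $\kappa>0$. The $g_i$ are Lipschitz on bounded sets. So $F$ contains the ball of radius $\kappa'\|x-x'\|^2$ about $\frac{x+x'}2$, for some $\kappa'>0$.

Since $\pi_0$ is bounded and onto, there is $\kappa''>0$ such that $C$ contains the ball of radius $\kappa''|t-t'|^2$ about $\frac{t+t'}2$ for all $t,t'\in C$. If $u$ is the outer unit normal at $t\in\partial C$, this gives $\langle u,t-t'\rangle\ge2\kappa''|t-t'|^2$. Hence $C$ is positively curved.

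(ii)⇒(iii). Let $I$ be the set of indices for which $T_i$ is Legendre. Choose a finite-dimensional subspace $E$ containing the range of $\pi_0^*$, all $c_i$, the kernels of $T_i$ for $i\in I$, and the ranges of $T_i$ for $i\notin I$. Write $x=y+w$ with $y\in E$ and $w\in E^\perp$. Then $\pi$ and the $g_i$ with $i\notin I$ depend only on $y$. If $I=\emptyset$, then $C$ is semialgebraic.

Otherwise let $\Delta$ be the standard simplex in $\mathbb R^I$. The $g_i$ with $i\in I$ are elliptic in $w$. By the minimax theorem,

$$\min_w\max_{i\in I}g_i(y+w)=\max_{\lambda\in\Delta}\psi(y,\lambda),\qquad\psi(y,\lambda):=\min_w\sum_{i\in I}\lambda_ig_i(y+w),$$

and all the minima are attained. The compression of $\sum\lambda_iT_i$ to $E^\perp$ is elliptic for $\lambda$ near $\Delta$, so its inverse is analytic there. Thus $\psi$ is a quadratic polynomial in $y$ whose coefficients are analytic near $\Delta$. It follows that

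$$C=\{\pi(y)\mid y\in E,\ g_i(y)\le0\ (i\notin I),\ \psi(y,\lambda)\le0\ \text{for all }\lambda\in\Delta\}$$

is definable. In both cases, $\partial C$ is locally the graph of a definable $C^\infty$ function. It is analytic by Proposition 2.3.

(iii)⇒(i). The support function $h=\sum Y_k$ is analytic and admissible. Write $h=h_1+h_2$, where

$$h_1=\sum_{k\le n}Y_k-\varepsilon,\qquad h_2=\varepsilon+\sum_{k>n}Y_k .$$

Choose $\varepsilon>0$ small and then $n$ large, so that $h_1$ is admissible and Lemma 3.4 gives a contact system for $\nabla h_2$.

The function $h_1$ is the restriction to $S$ of a polynomial $P$. On $S$, its gradient equals the polynomial map

$$\tau(y)=\nabla P(y)+\big(P(y)-\langle y,\nabla P(y)\rangle\big)y.$$

Apply Lemma 3.3 with $p(y)=|y|^2-1$ and $y_u=u$. Its hypothesis (3.1) is (2.1) for $h_1$. So $\nabla h_1$ also has a contact system, and Lemma 3.2 completes the proof. $\square$

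**Remark 3.6.** A body satisfying (iii) is within Hausdorff distance $\eta$ of the image of an intersection of $m$ ellipsoids in dimension $O(\log^{d-1}(1/\eta))$, as $\eta\to0$. Here $m$ and the implied constant depend on the body but not on $\eta$.

Indeed, the proof gives $F\subset\mathbb R^L\oplus L^2(\nu)$, and $F$ contains a closed ball, say with center $x^0$ and radius $\rho$. Let $\mathcal H_N$ be spanned by $\mathbb R^L$, $x^0$ and the polynomials of degree at most $N$ on $r_1S\cup r_2S$. Its dimension is $O(N^{d-1})$. By the geometric series, each contact point is within $e_N=O(r_2^N)$ of some $x'\in\mathcal H_N$. Then $(\rho x'+e_Nx^0)/(\rho+e_N)\in F\cap\mathcal H_N$. So $\pi(F\cap\mathcal H_N)$ is within $O(r_2^N)$ of $C$.

The following example shows that the assumption on the operators in (ii) cannot be omitted.

**Example 3.7.** For $(t_1,t_2,b,y,\xi)\in\mathbb R^4\oplus L^2((0,1),ds/s)$, consider the convex quadratic constraints

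$$t_1^2+t_2^2+b\le1,\qquad t_1\le2y-\int_0^1\xi^2\,\frac{ds}s,\qquad\int_0^1(y-\xi)^2\,ds\le b.$$

Let $D$ be the convex set of pairs $(t_1,b)$ for which the last two inequalities have a solution. For $\lambda>0$, pointwise minimization gives

$$\min_\xi\Big[\int_0^1\xi^2\,\frac{ds}s+\lambda\int_0^1(y-\xi)^2ds\Big]=y^2\log(1+\lambda),$$

with minimizer $\xi=y\lambda s/(1+\lambda s)$. Hence $t_1-\lambda b\le1/\log(1+\lambda)$ on $D$. Taking $y=1/\log(1+\lambda)$ shows that equality holds at the point of $D$ with coordinates

$$t_1(y)=y+y^2(1-e^{-1/y}),\qquad b(y)=y^2e^{-1/y}.$$

For $y\le0$, put $t_1(y)=y$ and $b(y)=0$. Then $t_1(\cdot)$ is a $C^\infty$ diffeomorphism of $\mathbb R$, and $\varphi=b\circ t_1^{-1}$ is $C^\infty$.

The set $D$ contains $(0,0)$, lies in $\{b\ge0\}$, and is stable under decreasing $t_1$ or increasing $b$. So $D$ is the epigraph of $\varphi$, and $\varphi$ is convex. The shadow of the three constraints in the $(t_1,t_2)$-plane is therefore

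$$C=\{t\in\mathbb R^2\mid t_1^2+t_2^2+\varphi(t_1)\le1\}.$$

This body is smooth and positively curved. Its boundary contains a half-circle without being a circle, so it is not analytic.

Nevertheless, some analyticity survives for all operators.

**Theorem 3.8** (Arbitrary operators). *If a body $C$ is a shadow, then its support function $h$ is real analytic on a dense open subset of $\mathbb R^d$.*

*Proof.* Translate so that $0\in F$, and replace $\mathcal H$ by the closed span of $F$. A quadratic function vanishing on the convex set $F$ then vanishes identically, and we discard such constraints. Each remaining $g_i$ is negative somewhere on $F$, so averaging gives a Slater point. By Lagrange duality [12, Section 8.6],

$$h(u)=\min_{\lambda\ge0}\psi(u,\lambda),\qquad\psi(u,\lambda):=\sup_x\Big[\langle u,\pi(x)\rangle-\sum_i\lambda_ig_i(x)\Big].$$

For a set $J$ of indices and an integer $n\ge1$, let $K_{J,n}$ be the box given by $1/n\le\lambda_i\le n$ for $i\in J$ and $\lambda_i=0$ for $i\notin J$. Let $D_{J,n}$ be the set of $u$ for which the minimum is attained in $K_{J,n}$. These sets are closed, because $\psi$ is lower semicontinuous and $h$ is continuous. They cover $\mathbb R^d$. By Baire's theorem, the union of their interiors is dense. In view of Proposition 2.3, it suffices to show that $\psi$ is definable on $\mathbb R^d\times K_{J,n}$.

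Let $\widehat{\mathcal H}$ be the Hausdorff completion of $\mathcal H$ for the seminorm $(\sum_{i\in J}\langle x,T_ix\rangle)^{1/2}$. The forms of the $T_i$, $i\in J$, define positive semidefinite operators $A_i$ on $\widehat{\mathcal H}$ whose sum is the identity. For $\lambda\in K_{J,n}$, the value $\psi(u,\lambda)$ is finite exactly when $\pi_0^*u-\sum\lambda_ic_i$ is a bounded functional for this seminorm. This is a linear condition on $(u,\lambda)$. When it holds, the functional is represented by a vector $b\in\widehat{\mathcal H}$ depending linearly on $(u,\lambda)$, and

$$\psi(u,\lambda)=\langle u,\pi(0)\rangle-\sum_{i\in J}\lambda_i\alpha_i+\tfrac12\Big\langle b,\Big(\sum_{i\in J}\lambda_iA_i\Big)^{-1}b\Big\rangle.$$

The inverse is analytic near $K_{J,n}$, so this function is definable. $\square$

In the rest of this section we consider finite-rank operators. Their shadows are semialgebraic, but they also satisfy a global restriction.

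**Lemma 3.9.** *Let a body $C$ be a finite-rank shadow, and let $p$ be an irreducible real polynomial vanishing on $\partial C$. Then $C$ contains every real zero $q$ of $p$ with $\nabla p(q)\ne0$.*

*Proof.* We may restrict to the span of the $c_i$ and the ranges of $\pi_0^*$ and the $T_i$. So assume that $\mathcal H=\mathbb R^k$. We use standard facts on semialgebraic dimension [3, Chapter 2].

Suppose that $q\notin C$. Let $U$ be the set of boundary points lying on a segment from $q$ to an interior point of $C$. It is a nonempty, relatively open, semialgebraic subset of $\partial C$. No supporting half-space of $C$ at a point of $U$ contains $q$.

For $t\in U$, let $F_t=F\cap\pi^{-1}(t)$, and let $J(t)$ be the set of $i$ for which $g_i$ vanishes on $F_t$. For some $J$, the semialgebraic set $U_J=\{t\in U\mid J(t)=J\}$ has dimension $d-1$. Put

$$W=\{x\mid g_i(x)=0\ \ (i\in J)\},$$
$$M=\{v\mid\pi_0v=0,\ \ T_iv=0,\ \ \langle c_i,v\rangle=0\ \ (i\in J)\}.$$

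Fix $t\in U_J$. By averaging, there is $x_t\in F_t$ with $g_i(x_t)<0$ for all $i\notin J$. For any $x\in W$, convexity gives

$$x_t+s(x-x_t)\in F\quad\text{for all small }s>0.\tag{3.7}$$

This has two consequences. First, $\pi(W)$ lies in every supporting half-space of $C$ at $t$, so

$$q\notin\overline{\pi(W)}.\tag{3.8}$$

Second, suppose that $x\in W$ and $\pi(x)=t$. The points (3.7) then lie in $F_t$, so each $g_i$ with $i\in J$ vanishes at them. As $T_i$ is positive semidefinite, this forces $x-x_t\in M$. Conversely, $x_t+M\subset W\cap\pi^{-1}(t)$. Hence the real algebraic set $W'=W\cap M^\perp$ has *exactly one* point over each $t\in U_J$.

Let $Y\subset\mathbb C^k$ be the Zariski closure of $W'\cap\pi^{-1}(U_J)$. It has dimension $d-1$, it is invariant under conjugation, and its real points lie in $W'$. The map $\pi$ sends $Y$ into the complex zero set $V_{\mathbb C}$ of $p$. This hypersurface is irreducible, since otherwise $p$ would be a constant multiple of some $f\bar f$ and all its real zeros would be singular.

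Since $\dim Y=\dim V_{\mathbb C}$, there is a proper algebraic subset $Z\subset V_{\mathbb C}$ such that $Y$ has the same finite number $e$ of points over each point of $V_{\mathbb C}\setminus Z$. The real points of $Z$ form a set of dimension less than $d-1$, so $U_J\setminus Z\ne\emptyset$. Over a point of this set, exactly one point of $Y$ is real and the others come in conjugate pairs. Thus $e$ is odd.

Consequently, $Y$ has a real point over every real point of $V_{\mathbb C}\setminus Z$. All these points therefore belong to $\pi(W)$. They accumulate at $q$, because the real zero set of $p$ is a manifold of dimension $d-1$ near $q$. This contradicts (3.8). $\square$

**Theorem 3.10** (Finite-rank case). *Let $p$ be an irreducible real polynomial whose gradient vanishes nowhere on its real zero set $V$. Let $C$ be a smooth positively curved body with $\partial C\subset V$. The following are equivalent:*

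(i) *$C$ is the image of a finite intersection of ellipsoids in a finite-dimensional space;*

(ii) *$C$ is a finite-rank shadow;*

(iii) *$V\subset C$.*

*Proof.* The implication (i)⇒(ii) is clear, and (ii)⇒(iii) is Lemma 3.9.

Assume (iii). Then $V$ is compact. Let $h$ be the support function of $C$, and put $y_u=\nabla h(u)$. Since $\nabla h$ is Lipschitz on $S$, (2.1) gives $c'>0$ such that

$$\langle u,y_u-y\rangle-c'|y-y_u|^2\ge0\qquad(u\in S,\ y\in\partial C).$$

The left side is concave in $y$. So the inequality holds on $C$, and hence on $V$. Lemma 3.3 with $\tau(y)=y$, followed by Lemma 3.2(b), gives (i). $\square$

**Example 3.11.** Let $p(x,y)=y^2+x^3-x$ and

$$C=\{(x,y)\mid x\ge0,\ p(x,y)\le0\}.$$

The polynomial $p$ is irreducible and has no singular zero, and $\partial C$ is the oval of the curve $p=0$. The Hessian $\operatorname{diag}(6x,2)$ is positive definite for $x>0$. At the origin it is positive on the tangent line, which is vertical. So $C$ is positively curved and has analytic boundary. By Theorem 3.5, it is the image of a finite intersection of ellipsoids in $\ell^2$.

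However, $p(-1,0)=0$ and $(-1,0)\notin C$. By Theorem 3.10, $C$ is not the image of any set defined by finitely many convex quadratic inequalities in finitely many variables. It does have a finite-dimensional second-order cone representation [15].

## 4. Conclusions

Among smooth positively curved bodies, finitely many convex quadratic constraints with Legendre operators describe exactly those with real analytic boundary. Arbitrary positive semidefinite operators can describe more, but the support function remains analytic on a dense open set. For a positively curved body bounded by a component of a nonsingular irreducible hypersurface, finite-rank operators suffice exactly when no other component lies outside the body.

Our proofs do not estimate the number of constraints. In connection with Theorem 3.5 and Example 3.11, we leave the following question open: how does the least number of ellipsoids depend on the body, and what is it for the oval of $y^2=x-x^3$?

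## References

[1] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, Philadelphia, 2001.

[2] A. Białynicki-Birula and M. Rosenlicht, *Injective morphisms of real algebraic varieties*, Proc. Amer. Math. Soc. **13** (1962), 200–203.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] M. Contino, G. Fongi and S. Muro, *Polyak's theorem on Hilbert spaces*, arXiv:2107.10905.

[5] V. V. Dong and N. N. Tam, *On the solution existence of convex quadratic programming problems in Hilbert spaces*, Taiwanese J. Math. **20** (2016), no. 6, 1417–1436.

[6] L. van den Dries and C. Miller, *Extending Tamm's theorem*, Ann. Inst. Fourier **44** (1994), 1367–1395.

[7] H. Fawzi, J. Saunderson and P. A. Parrilo, *Semidefinite approximations of the matrix logarithm*, Found. Comput. Math. **19** (2019), 259–296.

[8] J. Gouveia, P. A. Parrilo and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res. **38** (2013), 248–264.

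[9] H. Groemer, *Geometric Applications of Fourier Series and Spherical Harmonics*, Cambridge University Press, 1996.

[10] J. W. Helton and J. Nie, *Sufficient and necessary conditions for semidefinite representability of convex hulls and sets*, SIAM J. Optim. **20** (2009), 759–791.

[11] M. R. Hestenes, *Applications of the theory of quadratic forms in Hilbert space to the calculus of variations*, Pacific J. Math. **1** (1951), 525–581.

[12] D. G. Luenberger, *Optimization by Vector Space Methods*, Wiley, New York, 1969.

[13] M. Marshall, *Positive Polynomials and Sums of Squares*, American Mathematical Society, Providence, 2008.

[14] C. Scheiderer, *Sums of squares on real algebraic curves*, Math. Z. **245** (2003), 725–760.

[15] C. Scheiderer, *Second-order cone representation for convex sets in the plane*, SIAM J. Appl. Algebra Geom. **5** (2021), 114–139.

[16] C. Scheiderer, *Smooth hyperbolicity cones are second-order cone representable*, preprint, 2025.

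[17] K. Schmüdgen, *The K-moment problem for compact semi-algebraic sets*, Math. Ann. **289** (1991), 203–206.

[18] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, second edition, Cambridge University Press, 2014.

[19] R. T. Seeley, *Eigenfunction expansions of analytic functions*, Proc. Amer. Math. Soc. **21** (1969), 734–738.

[20] M. Tamm, *Subanalytic sets in the calculus of variation*, Acta Math. **146** (1981), 167–199.
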